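\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\J}{\mathcal{J}}

\title{Faster Scheduling of Unit-Time Jobs with Many Calibration Types and Activation Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Bender et al.\ (SPAA 2013), a machine may run a job only if it has been calibrated recently. Angel, Bampis, Chau and Zissimopoulos extended the model to $K$ types of calibration with arbitrary lengths and costs, each of which first blocks the machine for a common activation length $\lambda$. They computed a cheapest schedule of $n$ unit-time jobs on one machine in time $O(n^{19}K^2)$, and they asked about faster algorithms and about several machines. We solve the same problem exactly in time $O(n^5\min\{\lambda+1,n^2\}^3+K\log n)$. This is $O(n^{11}+K\log n)$ for every $\lambda$, and $O(n^5+K\log n)$ for bounded $\lambda$. For unit-time jobs on any fixed number $m$ of machines, each with its own types and its own activation length, we give an exact algorithm with running time $O(n^{6m+5}+K\log n)$. We also show that the single-machine problem becomes NP-hard if the activation length may depend on the type.
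\end{abstract}

\section{Introduction}

Scheduling with calibrations originates in the work of \citet{bender}, who modelled a weapons-testing program whose equipment can be trusted only for a limited time after an expensive calibration. We study the extension due to \citet{angel}. There is a set $\J$ of $n\ge2$ unit-time jobs. Job $j$ must receive a slot $[t,t+1)$, called slot $t$, in its \emph{window} $[r_j,d_j)$, and a machine runs at most one job per slot. There are $K$ calibration types, where type $k$ has length $T_k\ge1$ and cost $f_k\ge0$, and there is an \emph{activation length} $\lambda\ge0$. A calibration of type $k$ started at time $t$ cancels the previous calibration and blocks the machine during $[t,t+\lambda)$. The machine can then work during $[t+\lambda,t+\lambda+T_k)$, up to the start of the next calibration. The goal is to run all the jobs at minimum total calibration cost, or to report that they cannot all be run.

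All times are integers, and running times count arithmetic operations and comparisons. Calibrations may start at any time. (On one machine, forbidding them before time $0$ amounts to replacing $r_j$ by $\max\{r_j,\lambda\}$.)

For one type and $\lambda=0$, \citet{bender} gave an optimal greedy algorithm on one machine and a $2$-approximation on several machines. In that setting, \citet{chen19,chen24} obtained a polynomial-time algorithm for a fixed number of identical machines and a PTAS for an arbitrary number. Jobs with arbitrary processing times were considered by \citet{fineman} under resource augmentation, and by \citet{chen20}, who gave pseudopolynomial and approximation algorithms for variants with many types of instantaneous calibration. Other work deals with flow time \citep{chau17} and with jobs that have several windows \citep{chau26}.

For many types and arbitrary $\lambda$, \citet{angel} solved the single-machine problem in time $O(n^{19}K^2)$. A preliminary version of their paper states $O(n^{16}K^2)$ for a different recurrence. When $\lambda$ is bounded, their sets of relevant times are smaller and their analysis gives $O(n^{13}K^2)$. We know of no later improvement. Their paper ends with two questions: whether the running time can be lowered, and what can be done on more than one machine.

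\paragraph{Our contributions.}
We answer the first question, and we answer the second for every fixed number of machines. All our results concern unit-time jobs.

The main result, Proposition~\ref{p:main} in Section~\ref{s:one}, is an exact algorithm for the single-machine problem with running time
\[
O(n^5\Lambda^3+K\log n),\qquad\text{where }\Lambda=\min\{\lambda+1,n^2\}.
\]
The exponent of $n$ thus drops from $19$ to $11$ in general, and from $13$ to $5$ for bounded $\lambda$. The factor $K^2$ is replaced by an additive term.

In Section~\ref{s:many} we consider a fixed number $m$ of machines, where machine $i$ has its own types and its own activation length $\lambda_i$. With $K$ types in total, we find an optimal schedule in time $O(n^{6m+5}+K\log n)$, and in time $O(n^{3m+5}+K\log n)$ if every $\lambda_i$ is $O(n)$.

Both algorithms assume that the types of a machine share their activation length. Section~\ref{s:hard} shows that the problem is NP-hard without this assumption.

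The two algorithms are reductions to a path problem, which we solve in Section~\ref{s:path}. Its dynamic program splits a solution at the job with the latest deadline and reserves places for later jobs. This technique is due to \citet{baptiste} for batching machines; see also \citet{cgk}. The same split is used by \citet{angel}, whose set of relevant times we also adapt. The reduction to distinct release times and deadlines, and the leftward compression of a schedule that it permits, appear in \citet{bcd}.

The gain comes from the reductions. We describe a machine by a single number, the earliest time at which its next calibration can take effect. We record this number only at release times and deadlines. On one machine, we can even skip those that fall inside a calibrated interval, and only $O(n\Lambda)$ states remain. All decisions between two consecutive states, including the choice of types, are optimized before the main dynamic program starts.

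\section{Many activation lengths}\label{s:hard}

In this section only, each type has its own activation length. The following proposition explains why we exclude this afterwards.

\begin{prop}
If the activation length may depend on the type, then minimizing the calibration cost is NP-hard, even for unit-time jobs on one machine with $T_k=1$ for all $k$.
\end{prop}

\begin{proof}
We reduce from \textsc{Subset Sum} \citep{gj}: given positive integers $a_1,\dots,a_q$ and $V$, decide whether some subset of the $a_i$ sums to $V$. Put
\[
B=1+V+q\max_i a_i,\qquad W=V+B\sum_{i=1}^q(q+1)^{i-1}.
\]
For each $i$, create two types of length $1$, with activation lengths $B(q+1)^{i-1}$ and $B(q+1)^{i-1}+a_i$. Let $L$ be one more than the largest activation length. A type with activation length $\alpha$ costs $L-\alpha$, so the cheapest type costs $1$. One job has window $[L-1,L)$, and $q$ jobs have window $[L,L+W+q)$. The budget is $1+qL-W$.

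Suppose that a subset sums to $V$. Serve the first job with the cheapest type. Then use one type for each $i$, taking the second one exactly when $a_i$ is in the subset. These activation lengths sum to $W$, so the other $q$ jobs fit and the budget is met.

Conversely, consider a schedule within the budget. Each job needs its own calibration. Those of the last $q$ jobs start at time $L$ or later, so their activation lengths have a sum $S\le W$. The cost is at least $1+qL-S$, which forces $S=W$. The terms $a_i$ occurring in $S$ add up to less than $B$. Reducing modulo $B$ shows that they add up to $V$. Let $\mu_i\le q$ be the number of these calibrations with index $i$. Then $\sum_i\mu_i(q+1)^{i-1}=\sum_i(q+1)^{i-1}$, so every $\mu_i$ equals $1$. Hence no $a_i$ is used twice.
\end{proof}

\section{Unit-time jobs along a path}\label{s:path}

We now solve an auxiliary problem that does not mention calibrations. Besides the jobs, we are given $M$ \emph{nodes}, each node $v$ having a time $\tau(v)$. An \emph{arc} is a pair $(u,v)$ with $\tau(u)<\tau(v)$, and it \emph{starts} at $\tau(u)$. Using this arc with $x$ jobs has a given \emph{price} $\pi(u,v,x)\in[0,+\infty]$, for $x=0,\dots,n$. The price is $+\infty$ for $x>n$.

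\begin{definition}
A \emph{route} from $u$ to $v$ for a set $S$ of jobs is a path from $u$ to $v$ with at least one arc, together with an assignment of each job $j\in S$ to an arc $(a,b)$ of the path such that
\[
r_j<\tau(b)\quad\text{and}\quad\tau(a)<d_j .
\]
The \emph{load} of an arc is the number of jobs assigned to it. The \emph{cost} of the route is the sum of the prices of its arcs at their loads. Its \emph{$\ell$-cost} is the same sum after adding $\ell$ to the load of the last arc.
\end{definition}

Note that the interval $[\tau(a),\tau(b))$ only has to meet the window of the job, not to lie in it. We number the jobs so that $d_1\le\dots\le d_n$, and we put $d_0=-\infty$ and $d_{n+1}=+\infty$.

\begin{definition}
For $0\le j\le n$, let $S(j,u,v)=\{i\le j:\tau(u)\le r_i<\tau(v)\}$. For $\tau(u)<\tau(v)$ and $\ell\ge0$, let $F(j,u,v,\ell)$ be the minimum $\ell$-cost of a route from $u$ to $v$ for $S(j,u,v)$ whose last arc starts before $d_{j+1}$. Define $G(j,u,v,\ell)$ in the same way, with $d_j$ in place of $d_{j+1}$.
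\end{definition}

A minimum over the empty set is $+\infty$. In particular $G(0,u,v,\ell)=+\infty$. Both tables are infinite for $\ell>n$. We also set $F(j,u,u,0)=0$.

\begin{prop}\label{p:rec}
Let $j\ge1$. If $j\notin S(j,u,v)$, then $G(j,u,v,\ell)=F(j-1,u,v,\ell)$. Otherwise,
\begin{equation}\label{e:G}
G(j,u,v,\ell)=\min
\begin{cases}
F(j-1,u,v,\ell+1),\\[2pt]
\displaystyle\min_{w:\ r_j<\tau(w)<\tau(v)}\bigl\{F(j-1,u,w,1)+F(j-1,w,v,\ell)\bigr\}.
\end{cases}
\end{equation}
Moreover, for every $j\ge0$,
\begin{equation}\label{e:F}
F(j,u,v,\ell)=\min
\begin{cases}
G(j,u,v,\ell),\\[2pt]
\displaystyle\min_{w:\ d_j\le\tau(w)<d_{j+1}}\bigl\{F(j,u,w,0)+\pi(w,v,\ell)\bigr\},
\end{cases}
\end{equation}
where in \eqref{e:F} either $w=u$ or $\tau(u)<\tau(w)<\tau(v)$.
\end{prop}

\begin{proof}
The first assertion follows from the definitions. Suppose that $j\in S(j,u,v)$.

\textbf{The left side of \eqref{e:G} is at most the right side (feasibility).}
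Take a route attaining $F(j-1,u,v,\ell+1)$. Its last arc starts before $d_j$ and ends after $r_j$, so we can assign $j$ to it. The $\ell$-cost of the new route is the $(\ell+1)$-cost of the old one.

Next take routes attaining $F(j-1,u,w,1)$ and $F(j-1,w,v,\ell)$. For the same reason, we can assign $j$ to the last arc of the first route. The sets $S(j-1,u,w)$, $\{j\}$ and $S(j-1,w,v)$ partition $S(j,u,v)$. So the concatenation is a route for $S(j,u,v)$, its last arc starts before $d_j$, and its $\ell$-cost is the sum of the two values.

\textbf{The left side of \eqref{e:G} is at least the right side (optimality).}
We may assume that $G(j,u,v,\ell)$ is finite. Among the routes attaining it, choose one in which the arc of $j$ starts as late as possible. All its arcs start before $d_j$. If $j$ is on the last arc, then removing $j$ gives $G(j,u,v,\ell)\ge F(j-1,u,v,\ell+1)$.

Otherwise $j$ is on an arc $(a,w)$ with $r_j<\tau(w)<\tau(v)$. Suppose that a job $i<j$ with $r_i<\tau(w)$ is on a later arc $(a',b')$. Then
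\[
\tau(a)<\tau(a')<d_i\le d_j\quad\text{and}\quad r_i,r_j<\tau(w)<\tau(b').
\]
So $i$ and $j$ can exchange their arcs. This preserves all loads and moves $j$ later, a contradiction. On the other hand, a job with $r_i\ge\tau(w)$ cannot be on an arc before $w$. Removing $j$ and cutting at $w$ therefore gives routes for $S(j-1,u,w)$ and $S(j-1,w,v)$. The $1$-cost of the first and the $\ell$-cost of the second add up to $G(j,u,v,\ell)$.

\textbf{Equation \eqref{e:F}.}
The routes allowed for $F$ but not for $G$ are those whose last arc $(w,v)$ satisfies $d_j\le\tau(w)<d_{j+1}$. No job $i\le j$ can use such an arc, and no job $i\le j$ is released at time $\tau(w)$ or later. So these routes consist of the arc $(w,v)$ with load $0$, preceded, unless $w=u$, by an arbitrary route from $u$ to $w$ for $S(j,u,w)$. The last arc of the latter route automatically starts before $d_{j+1}$.
\end{proof}

\begin{prop}\label{p:path}
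Let $u$ be a node with $\tau(u)\le\min_j r_j$. A cheapest route for $\J$ from $u$ to a node of time $\max_j d_j$ can be found in time $O(n^2M^3)$.
\end{prop}

\begin{proof}
For $j=0,\dots,n$, we compute the entries of $G$ and then those of $F$, the latter by increasing $\tau(v)$. There are $O(n^2M^2)$ entries with $\ell\le n$, and each takes time $O(M)$ by Proposition~\ref{p:rec}. The optimal cost is the minimum of $F(n,u,v,0)$ over the nodes $v$ of time $\max_j d_j$. The route is recovered by tracing back the minimizers.
\end{proof}

\section{One machine, many calibration types and activation length}\label{s:one}

We first remove the types from the problem. For $z\ge1$, let $c(z)=\min\{f_k:T_k\ge z\}$. This function is nonnegative and nondecreasing, and it may take the value $+\infty$.

\begin{definition}
A \emph{block} is an interval $[s,e)$ with integers $s<e$, and its cost is $c(e-s)$. A \emph{plan} is a finite, possibly empty, sequence of blocks, each starting at least $\lambda$ time units after the end of the previous one. Its cost is the total cost of its blocks. A plan \emph{accommodates} a set of jobs if they can be placed in distinct slots of its blocks, each job within its window.
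\end{definition}

The nonempty intervals in which the successive calibrations of a schedule let the machine work form a plan of no larger cost. Conversely, a plan of finite cost is realized by starting, for each block $[s,e)$, a cheapest calibration of length at least $e-s$ at time $s-\lambda$. So we look for a cheapest plan that accommodates $\J$.

\begin{definition}
For $\J'\subseteq\J$, consider one machine that ignores deadlines and calibrations, and that works whenever a released job of $\J'$ is waiting. Let $R(\J')$ be the set of slots in which it works. Define $D(\J')$ in the same way with time reversed, job $j$ becoming available in slot $d_j-1$. Write $R=R(\J)$ and $D=D(\J)$.
\end{definition}

We have $|R|=|D|=n$. By induction on time, adding jobs never decreases the number of waiting jobs. Hence $R(\J')\subseteq R$ and $D(\J')\subseteq D$. The next statement is the normalization of \citet{bcd}, together with a description of its outcome.

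\begin{prop}\label{p:norm}
Suppose that $\J'\subseteq\J$ can be scheduled on one machine that is always available. In time $O(n^4)$, we can shrink the windows of $\J'$ so that:
\begin{itemize}
\item the release times are distinct and form the set $R(\J')$;
\item the values $d_j-1$ are distinct and form the set $D(\J')$;
\item the same plans accommodate $\J'$ as before.
\end{itemize}
\end{prop}

\begin{proof}
While two jobs $i\ne j$ have $r_i=r_j=r$ and $d_i\le d_j$, replace $r_j$ by $r+1$. If a placement has $j$ in slot $r$, then $i$ is in a later slot and the two jobs can be exchanged. So the same sets of slots can hold $\J'$, and in particular no window becomes empty.

This step preserves $R(\J')$: the machine defining it still works in slot $r$, and from time $r+1$ on the number of waiting jobs is unchanged. Every release time belongs to $R(\J')$, so each job is changed fewer than $n$ times. At the end, the release times are $|\J'|$ distinct elements of $R(\J')$, and hence all of them.

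We then treat the deadlines symmetrically, which does not affect the release times. There are $O(n^2)$ steps, each taking time $O(n^2)$.
\end{proof}

We can now restrict the blocks. The set $\Theta$ below is a time-reversed variant of the set used by \citet{angel}.

\begin{definition}
Let $\Theta=\{r+g\lambda+h: r\in R,\ 0\le g<n,\ 1\le h\le n\}$, where $g$ and $h$ are integers. A block $[s,e)$ is \emph{admissible} if
\begin{itemize}
\item $e\in\Theta$ and $e-s\le n$, or
\item $s\in D$ and $e-1\in R$.
\end{itemize}
A plan is admissible if all its blocks are.
\end{definition}

Every admissible block ends in $\Theta$. The quantity $g\lambda+h$ takes at most $\min\{n(\lambda+1),n^2\}$ values. So $|\Theta|\le n^2\Lambda$, and there are $O(n^3\Lambda)$ admissible blocks.

Put $t_{\min}=\min_j r_j$ and $t_{\max}=\max_j d_j$. We state the next proposition for subsets of $\J$, as this is needed in Section~\ref{s:many}.

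\begin{prop}\label{p:adm}
If a plan accommodates $\J'\subseteq\J$, then so does an admissible plan of no larger cost that is contained in $[t_{\min},t_{\max})$.
\end{prop}

\begin{proof}
Shrink the windows of $\J'$ by Proposition~\ref{p:norm}. Among the plans of no larger cost that accommodate $\J'$, keep those of minimum total length. In such a plan, every placement of $\J'$ uses the first and the last slot of every block, since otherwise a block could be shortened or deleted. Such a plan therefore has at most $n$ blocks and lies in $[t_{\min},t_{\max})$. Choose one that minimizes the sum of the ends of its blocks, and fix a placement of $\J'$.

Let $[s,e)$ be a block such that $e-1$ is not a release time of $\J'$. We claim that:
\begin{itemize}
\item[(i)] every slot of the block holds a job;
\item[(ii)] there is a previous block, and it ends at $s-\lambda$.
\end{itemize}
Suppose that some slot $y$ with $s-1\le y<e-1$ holds no job. Move the job $j$ in slot $e-1$ to the earlier slot $\max\{r_j,y\}$. If that slot is occupied, then it is slot $r_j>y$. Its occupant has a release time smaller than $r_j$, because release times are distinct. Evict the occupant and move it by the same rule, and so on. The slots visited strictly decrease and stay in $[y,e-1)$, so the process stops. All jobs are then within their windows, and slot $e-1$ is empty.

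If (i) fails, we apply this with $y$ in the block. We get a placement that does not use the last slot of the block, a contradiction. If (ii) fails, we apply it with $y=s-1$. We can then replace the block by $[s-1,e-1)$. The result is a plan with the same cost and length and a smaller sum of ends, again a contradiction. This proves the claim.

The proof of (i) used only the minimality of the length, so it also applies with time reversed. Hence a block with an empty slot has $e-1\in R(\J')\subseteq R$ and $s\in D(\J')\subseteq D$, and it is admissible.

A block $[s,e)$ with no empty slot has length at most $n$. Starting from it, go back through the plan until we reach a block whose last slot is a release time $r$ of $\J'$. Say that this takes $g\ge0$ steps. By (ii), it happens at the first block at the latest. By (i) and (ii), the $g$ blocks passed are full, and each starts exactly $\lambda$ after the end of its predecessor. They hold at most $n-1$ jobs. Thus $e=r+g\lambda+h$ with $r\in R$, $g<n$ and $1\le h\le n$, and the block is admissible.
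\end{proof}

Next we turn plans into paths. The release times and deadlines of $\J$ are the \emph{critical times}. A time $t$ is \emph{inside} the block $[s,e)$ if $s<t<e$.

\begin{definition}
Given an admissible plan and a critical time $t$, let $e$ be the end of the last block that starts before $t$, with $e=-\infty$ if there is none. The \emph{state} of the plan at $t$ is $(t,\rho)$, where $\rho=\max\{t,e+\lambda\}$. Any pair that arises in this way is called a state, and its time is $t$. It is \emph{closed} if $\rho\le t+\lambda$, that is, if $t$ is inside no block of the plan.
\end{definition}

The number $\rho$ is the earliest possible start of the next block. It also tells us which slots from $t$ on are covered by blocks started before $t$, namely those of $[t,\rho-\lambda)$. This interval is empty for a closed state.

\begin{prop}\label{p:count}
At each critical time there are at most $1+\min\{\lambda,n^2\}$ closed states and at most $2n$ other states.
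\end{prop}

\begin{proof}
A closed state other than $(t,t)$ has $\rho=e+\lambda$ with $e\in\Theta\cap(t-\lambda,t]$. The interval $(t-\lambda,t]$ contains $\lambda$ integers. It also contains at most one number $r+g\lambda+h$ for each of the $n^2$ pairs $(r,h)$. Any other state comes from an admissible block with $s<t<e$. In that case $t<e<t+n$ or $e-1\in R$.
\end{proof}

\begin{definition}
Let $u=(t,\rho)$ and $v=(t',\rho')$ be states with $t<t'$. A \emph{transition} from $u$ to $v$ is an admissible plan $P$ such that:
\begin{itemize}
\item all blocks of $P$ start in $[\rho,t')$;
\item $\rho'=\max\{t',e+\lambda\}$ if the last block of $P$ ends at $e$, and $\rho'=\max\{t',\rho\}$ if $P$ is empty;
\item every critical time strictly between $t$ and $t'$ is inside a block of $P$.
\end{itemize}
Its \emph{capacity} is the number of slots of $[t,t')$ that lie in $[t,\rho-\lambda)$ or in a block of $P$. For $0\le x\le n$, let $\pi(u,v,x)$ be the minimum cost of a transition from $u$ to $v$ of capacity at least $x$.
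\end{definition}

\begin{prop}\label{p:glue}
Let $v_0=(t_{\min},t_{\min})$.
\begin{itemize}
\item[(a)] For $q=1,\dots,p$, let $P_q$ be a transition from $v_{q-1}$ to $v_q$, and let $t_q$ denote the time of $v_q$. Then the concatenation of $P_1,\dots,P_p$ is a plan. The number of its slots in $[t_{q-1},t_q)$ equals the capacity of $P_q$.
\item[(b)] Let $P$ be an admissible plan contained in $[t_{\min},t_{\max})$. Let $t_0<\dots<t_p$ be either all the critical times, or those that are inside no block of $P$. Then $t_0=t_{\min}$, $t_p=t_{\max}$, and the state of $P$ at $t_0$ is $v_0$. The blocks starting in $[t_{q-1},t_q)$ form a transition between the states of $P$ at $t_{q-1}$ and $t_q$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Write $v_q=(t_q,\rho_q)$. Let $e_q$ be the end of the last block in $P_1,\dots,P_q$, or $-\infty$ if there is none. The second condition on transitions gives $\rho_q=\max\{t_q,e_q+\lambda\}$ by induction. The blocks of $P_{q+1}$ start at $\rho_q$ or later, so the concatenation is a plan.

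The blocks preceding $P_q$ start before $t_{q-1}$, so only the last of them can extend beyond $t_{q-1}$. From that time on, they cover exactly $[t_{q-1},\rho_{q-1}-\lambda)$. The blocks following $P_q$ start at $t_q$ or later. This gives the stated count.

(b) The first assertions hold because $P$ lies in $[t_{\min},t_{\max})$. The first two conditions on transitions follow from the definition of the state of a plan. If we cut at all critical times, the third condition is vacuous. Otherwise, a critical time strictly between $t_{q-1}$ and $t_q$ is inside some block. That block starts in $[t_{q-1},t_q)$, because $t_{q-1}$ is not inside it.
\end{proof}

\begin{prop}\label{p:price}
After a preprocessing in time $O(n^4\Lambda+K\log n)$, the following takes time $O(n^4\Lambda)$ for any given state $u$: compute $\pi(u,v,x)$ for all $x$ and all later states $v$ that are closed or belong to the next critical time.
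\end{prop}

\begin{proof}
In the preprocessing, we sort $\Theta$ and the $O(n^3\Lambda)$ admissible blocks. We list the states by scanning the blocks once per critical time. For each block $[s,e)$, we locate $s-\lambda$ in $\Theta$, and $s$ and $e$ among the critical times. To evaluate $c$, we sort the block lengths, locate each $T_k$ among them by binary search, and take suffix minima of the costs $f_k$. This is the only step that reads the list of types.

Fix $u=(t,\rho)$. Below, all blocks are admissible and start at $\rho$ or later, and $z^+$ denotes $\max\{z,0\}$. For a block $[s,e)$ and $0\le x\le n$, let $A(s,e,x)$ be the minimum cost of a plan with last block $[s,e)$ such that:
\begin{itemize}
\item every critical time in $(t,s]$ is inside one of its blocks;
\item its blocks and $[t,\rho-\lambda)$ together cover at least $x$ slots of $[t,s)$.
\end{itemize}
Let $\kappa(s)$ be the largest critical time not exceeding $s$. The block $[s,e)$ alone is such a plan exactly when $\kappa(s)=t$ and $x\le(\rho-\lambda-t)^+$. In that case $A(s,e,x)=c(e-s)$. Otherwise there is a preceding block $[s',e')$, and all critical times in $(s',s]$ must be inside it. This means that $\kappa(s)<e'$, and so
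\[
A(s,e,x)=c(e-s)+\min_{[s',e'):\ \kappa(s)<e'\le s-\lambda}A\bigl(s',e',(x-(e'-s'))^+\bigr).
\]
We process the blocks by increasing end. For each $x$, we store at each point $e'$ of $\Theta$ the running minimum of the terms $A(s',e',(x-(e'-s'))^+)$, restarting it just after every critical time. The minimum above is either empty or a stored value. Hence the whole table $A$ takes constant time per entry, and time $O(n^4\Lambda)$ in total.

Now consider a critical time $t'>t$. A plan with last block $[s,e)$ is a transition from $u$ to a state of time $t'$ exactly when it satisfies the first condition in the definition of $A$, $s<t'$, and $[e,t')$ contains no critical time. The state reached is $(t',\max\{t',e+\lambda\})$. The cheapest such transition of capacity at least $x$ costs
\[
A\bigl(s,e,(x-(\min\{e,t'\}-s))^+\bigr).
\]
If the state reached is closed, then $t'$ is the first critical time that is at least $e$. So each block has at most two relevant values of $t'$, and one pass over $A$ accounts for all nonempty transitions. The empty plan is a transition to just one state, at the next critical time, and we handle it directly.
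\end{proof}

We are ready for the main result. A route may assign a job to a transition whose slots are all outside the window of the job. The proof shows that, once release times and deadlines are distinct, the jobs can nevertheless be placed.

\begin{prop}\label{p:main}
For $n$ unit-time jobs on one machine, $K$ calibration types and a common activation length $\lambda$, a schedule of minimum calibration cost can be found, or infeasibility detected, in time
\[
O\bigl(n^5\min\{\lambda+1,n^2\}^3+K\log n\bigr).
\]
In particular, the time is $O(n^{11}+K\log n)$ for every $\lambda$.
\end{prop}

\begin{proof}
We first check, by the Earliest Deadline First rule, that $\J$ can be scheduled on a machine that is always available. If not, the instance is infeasible. We then apply Proposition~\ref{p:norm} to $\J$ and work with the new windows from now on.

Consider the path problem whose nodes are the closed states and whose prices are $\pi$. It has $M=O(n\Lambda)$ nodes by Proposition~\ref{p:count}. Its prices are computed in time $O(n^5\Lambda^2+K\log n)$ by Proposition~\ref{p:price}. By Proposition~\ref{p:path}, we find a cheapest route for $\J$ from $v_0$ to a node of time $t_{\max}$ in time $O(n^2M^3)=O(n^5\Lambda^3)$. It remains to compare routes and plans.

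\textbf{A route of finite cost gives a plan of the same cost (feasibility).}
For each arc, take a transition that attains its price at its load. By Proposition~\ref{p:glue}(a), these transitions form a plan $P$, whose cost is that of the route. For integers $a\le b$, let $C(a,b)$ be the number of slots of $P$ in $[a,b)$. Let $N(a,b)$ be the number of jobs whose windows lie in $[a,b)$.

Suppose that $P$ does not accommodate $\J$. By Hall's theorem, the union of the windows of some set of jobs contains fewer slots of $P$ than the set has jobs. One of the maximal intervals $[a,b)$ of this union satisfies $C(a,b)<N(a,b)$. Among all intervals with this inequality, choose $[a,b)$ minimal under inclusion. Minimality and the distinctness of release times give
\[
C(a+1,b)\ \ge\ N(a+1,b)\ \ge\ N(a,b)-1\ \ge\ C(a,b)\ \ge\ C(a+1,b).
\]
So equality holds throughout. Hence $a$ is a release time, and slot $a$ is not in $P$. Symmetrically, $b$ is a deadline, and slot $b-1$ is not in $P$.

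Thus $a$ and $b$ are critical times that are inside no block. By the third condition on transitions, both are times of nodes of the route. A job whose window lies in $[a,b)$ can only be assigned to an arc between these two nodes. The loads of these arcs therefore sum to at least $N(a,b)$, while their capacities sum to $C(a,b)$. No load exceeds the corresponding capacity, so this is a contradiction.

\textbf{A plan gives a route of no larger cost (optimality).}
Let a plan accommodate $\J$. By Proposition~\ref{p:adm}, we may assume that it is admissible and lies in $[t_{\min},t_{\max})$. Cut it at the critical times that are inside no block. By Proposition~\ref{p:glue}(b), we get a path of closed states and a transition for each of its arcs. Assign each job to the arc whose interval contains its slot. By Proposition~\ref{p:glue}(a), the load of each arc is at most the capacity of its transition. So its price is at most the cost of that transition.

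Therefore the instance is feasible exactly when the cheapest route has finite cost, and in that case $P$ is optimal. Its blocks are recovered from the tables $A$, and the jobs are placed in its slots by the Earliest Deadline First rule.
\end{proof}

\section{A fixed number of machines, many calibration types and activation lengths}\label{s:many}

We now have $m$ machines, and each job may run on any of them. Machine $i$ has its own types and an activation length $\lambda_i$ common to these types. Let $K$ be the total number of types.

We can no longer make the release times of $\J$ distinct, since several jobs may run at once. We therefore keep the original windows and record the states at all critical times. Propositions~\ref{p:adm}--\ref{p:price} do not require $\J$ to have distinct release times or deadlines, or to fit on one machine. They apply to each machine separately, with the same sets $R$ and $D$ and the same critical times.

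\begin{prop}
Let $m$ be fixed, and let $Q_i=\min\{n+\lambda_i,n^2\}$. A schedule of $n$ unit-time jobs on the $m$ machines with minimum calibration cost can be found, or infeasibility detected, in time
\[
O\Bigl(n^5\prod_{i=1}^m Q_i^3+K\log n\Bigr).
\]
This is always $O(n^{6m+5}+K\log n)$, and it is $O(n^{3m+5}+K\log n)$ if every $\lambda_i$ is $O(n)$.
\end{prop}

\begin{proof}
A node is a tuple $u=(u_1,\dots,u_m)$, where $u_i$ is a state of machine $i$ and all the $u_i$ have the same time $\tau(u)$. By Proposition~\ref{p:count}, there are $M=O(n\prod_iQ_i)$ nodes. Let $\pi_i$ be the price function of machine $i$. If $\tau(u)$ and $\tau(v)$ are consecutive critical times, we put
\[
\pi(u,v,x)=\min_{x_1+\dots+x_m=x}\ \sum_{i=1}^m\pi_i(u_i,v_i,x_i),
\]
where the $x_i$ are nonnegative integers. All other arcs have infinite price. We look for a cheapest route for $\J$ from $(v_0,\dots,v_0)$ to a node of time $t_{\max}$.

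Suppose that a route has finite cost. On each arc, choose numbers $x_i$ and transitions that attain its price. By Proposition~\ref{p:glue}(a), we get one plan per machine, and their total cost is that of the route. In the interval of each arc, these plans together have at least as many slots as the arc has jobs. This interval lies between consecutive critical times, so it is contained in every window that it meets. The jobs of the arc can thus be placed in these slots in any order.

Conversely, take a schedule. Apply Proposition~\ref{p:adm} to each machine and the set of jobs that it runs. Cut each resulting plan at all critical times by Proposition~\ref{p:glue}(b), and assign each job to the arc whose interval contains its slot. For a given arc, let $x_i$ be the number of its jobs that are on machine $i$. The transition of machine $i$ has capacity at least $x_i$, so it costs at least $\pi_i(u_i,v_i,x_i)$. Hence the route costs no more than the schedule.

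Machine $i$ has $O(nQ_i)$ states, and $\min\{\lambda_i+1,n^2\}\le Q_i$. By Proposition~\ref{p:price}, the required values of all the $\pi_i$ take time $O(n^5\sum_iQ_i^2+K\log n)$. Combining the machines one at a time gives the prices of an arc in time $O(mn^2)$, so all prices take a further $O(n^2M^2)$. Finally, Proposition~\ref{p:path} takes time $O(n^2M^3)=O(n^5\prod_iQ_i^3)$.
\end{proof}

\section{Conclusion}

For unit-time jobs on one machine with many calibration types and a common activation length, we reduced the running time from $O(n^{19}K^2)$ to $O(n^{11}+K\log n)$, and to $O(n^5+K\log n)$ for bounded activation length. The same method works in polynomial time on any fixed number of machines with different types and activation lengths. If the types of one machine may have different activation lengths, the problem is NP-hard.

We do not claim that these exponents are optimal. The bottleneck is recurrence~\eqref{e:G}, which consists of $O(n^2)$ $(\min,+)$ products of matrices of order at most $M$. Subcubic algorithms for this product, such as that of \citet{avw} for polynomially bounded integers, can be used there when the costs are of that kind. A larger gain would follow from needing fewer than $n^2$ states per critical time when $\lambda$ is large. It is also natural to ask whether the case $\lambda=0$ admits the $O(n^4)$ bound that \citet{bcd} obtained for minimizing the number of idle periods.

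\begin{thebibliography}{99}

\bibitem[Alman and Vassilevska Williams(2026)]{avw}
Alman J, Vassilevska Williams V (2026) Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783

\bibitem[Angel et~al.(2021)]{angel}
Angel E, Bampis E, Chau V, Zissimopoulos V (2021) Calibrations scheduling with arbitrary lengths and activation length. Journal of Scheduling 24(5):459--467. Preliminary versions: arXiv:1507.02808

\bibitem[Baptiste(2000)]{baptiste}
Baptiste P (2000) Batching identical jobs. Mathematical Methods of Operations Research 52:355--367

\bibitem[Baptiste et~al.(2012)]{bcd}
Baptiste P, Chrobak M, D\"urr C (2012) Polynomial-time algorithms for minimum energy scheduling. ACM Transactions on Algorithms 8(3):26

\bibitem[Bender et~al.(2013)]{bender}
Bender MA, Bunde DP, Leung VJ, McCauley S, Phillips CA (2013) Efficient scheduling to minimize calibrations. In: SPAA 2013, pp 280--287

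\bibitem[Chang et~al.(2012)]{cgk}
Chang J, Gabow HN, Khuller S (2012) A model for minimizing active processor time. arXiv:1208.0312

\bibitem[Chau et~al.(2017)]{chau17}
Chau V, Li M, McCauley S, Wang K (2017) Minimizing total weighted flow time with calibrations. In: SPAA 2017

\bibitem[Chau et~al.(2026)]{chau26}
Chau V, Damerius C, Kling P, Li M, Schneider F, Zhang R (2026) Scheduling with calibrations for multi-interval jobs. INFORMS Journal on Computing, doi:10.1287/ijoc.2023.0430

\bibitem[H.~Chen et~al.(2020)]{chen20}
Chen H, Chau V, Chen L, Zhang G (2020) Scheduling many types of calibrations. In: AAIM 2020

\bibitem[L.~Chen et~al.(2019)]{chen19}
Chen L, Li M, Lin G, Wang K (2019) Approximation of scheduling with calibrations on multiple machines (brief announcement). In: SPAA 2019

\bibitem[L.~Chen et~al.(2024)]{chen24}
Chen L, Gao Y, Li M, Lin G, Wang K (2024) Revisit the scheduling problem with calibrations. In: ISAAC 2024, LIPIcs 322, article 20

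\bibitem[Fineman and Sheridan(2015)]{fineman}
Fineman JT, Sheridan B (2015) Scheduling non-unit jobs to minimize calibrations. In: SPAA 2015, pp 161--170

\bibitem[Garey and Johnson(1979)]{gj}
Garey MR, Johnson DS (1979) Computers and Intractability: A Guide to the Theory of NP-Completeness. W. H. Freeman

\end{thebibliography}
\end{document}
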